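# A Logarithmic Law for the Sparsity of Functional Synthetic Controls

Claude

*Autonomous unpublished manuscript*

## Abstract

The functional synthetic control (FSC) method matches entire curves or distributions, and hence infinitely many predictors. Dimension counting, the usual explanation of sparse synthetic control weights, is then unavailable. Nevertheless, the FSC weights are sparse in applications. In this study, we determine how many of $N$ units receive positive weight. For independent units with independent principal component scores and eigenvalues of order $k^{-b}$, this number is asymptotically an explicit constant times $\log N$. For Gaussian outcomes the constant is $2b/(b-1)$, so a Brownian path is synthesized from about $4\log N$ others. The constant is not universal: it is strictly smaller for uniform scores. We also obtain the exact asymptotic pre-treatment fit and, in the Gaussian case, the distribution of the positive weights. We then show that ridge augmentation inherits the variance caused by sparsity. However its regularization parameter is chosen, its excess risk is at least of order $1/\log N$, whereas the same augmentation of uniform weights attains a polynomial rate.

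## 1 Introduction

A synthetic control is a convex combination of untreated units, called donors, that reproduces the history of a treated unit as closely as possible (Abadie et al., 2010). Much of its appeal is that only a few donors receive positive weight. The standard explanation is geometric: the projection of a point onto a polytope in $\mathbb R^d$ is a combination of at most $d+1$ vertices (Abadie, 2021; Abadie and L'Hour, 2021).

The method has been extended to distributions (Gunsilius, 2023) and to geodesic metric spaces (Kurisu et al., 2025). Okano and Kurisu (2026) embed the outcomes in a Hilbert space and define the functional synthetic control (FSC) estimator, together with a ridge augmented version that follows Ben-Michael et al. (2021). They bound the estimation error in terms of the pre-treatment fit and the norm of the weights.

In their three applications, the FSC uses 4 of 20, 1 of 17 and 3 of 22 donors. The geometric explanation does not account for this. In infinite dimensions the donors are affinely independent, every subset of them spans a face of their convex hull, and all of them could receive positive weight. How many donors does a functional synthetic control use?

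In this paper, we answer this question for a fixed number of periods and a growing pool of independent donors. The number of positive weights divided by $\log N$ converges in probability. The limit is given by a formula in the decay exponent of the eigenvalues and the laws of the principal component scores. The synthetic outcome is asymptotically a coordinatewise shrinkage of the treated outcome, and this shrinkage is nonlinear unless the donors are Gaussian.

We then study the consequences for estimation under an autoregressive model. Ridge augmentation improves the fit from a logarithmic to a polynomial rate, but no value of its regularization parameter reduces the norm of the weights to first order. For outcomes smoother than Brownian motion, it therefore gives no first-order gain in risk. The loss disappears when the augmentation starts from uniform weights.

The closest results of which we are aware are the following.

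- Pouliot and Xie (2022) identify the degrees of freedom of a synthetic control with the expected number of donors used, minus one, in the spirit of Meyer and Woodroofe (2000). We start from the same divergence formula and evaluate the divergence.
- Ferman (2021) studies the dilution of weights for scalar outcomes when the number of periods also grows.
- Goodman (1988) and Davydov (2011) describe the limit shape of Gaussian samples and their convex hulls in infinite dimensions. This shape, an ellipsoid at scale $\sqrt{\log N}$, does not determine the dimension of a face.
- In finite dimensions, Dyer et al. (1992) relate random polytopes to level sets of the Cramér transform, and Kabluchko and Zaporozhets (2020) compute the probability that a Gaussian polytope contains a Gaussian point.

We borrow the Cramér transform idea and implement it by truncated importance sampling, as in Chatterjee and Diaconis (2018). Two further steps are needed. First, the number of donors is a derivative of the projection, and closeness of two maps does not imply closeness of their derivatives. We bridge this gap with the weak continuity of Jacobian determinants, which plays the role of the second-order Stein formula of Bellec and Zhang (2021) and requires no smoothness of the score density. Second, the divergence involves infinitely many coordinates, and its tail must be controlled uniformly over faces.

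Section 2 gives the setting. Section 3 presents the results on the FSC weights, Section 4 treats estimation error, and Section 5 concludes. The Appendix contains auxiliary results and all proofs.

## 2 Setup

### 2.1 Outcomes and Weights

Unit $1$ is treated after period $T_0$, and units $2,\dots,N$ are donors. As in Okano and Kurisu (2026), the outcomes lie in a metric space $\mathcal M$ that is isometric to a closed convex subset of a Hilbert space $\mathcal H$. Let $Y_{it}\in\mathcal H$ be the embedded outcomes, and put $Z_i=(Y_{i1},\dots,Y_{iT_0})\in\mathcal H^{T_0}$. For weights $\gamma$ that sum to one, the pre-treatment fit is

$$
F(\gamma)=\Big\|Z_1-\sum_{i=2}^N\gamma_iZ_i\Big\|.
$$

The FSC weights $\hat\gamma^{\rm scm}$ minimize $F$ over the simplex $\Delta^{N-1}$. We study

$$
S_N=\#\{i:\hat\gamma_i^{\rm scm}>0\}
$$

as $N\to\infty$ with $T_0$ fixed.

**Assumption 1.** For a fixed element $\mu$ and an orthonormal sequence $(e_k)$ in $\mathcal H^{T_0}$,

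$$
Z_1=\mu+\sum_{k\ge1}\sqrt{a_k}\,\zeta_ke_k,\qquad Z_i=\mu+\sum_{k\ge1}\sqrt{a_k}\,\xi_{ik}e_k\quad(i\ge2),
$$

where all scores are independent and the following conditions hold.

(a) $a_1\ge a_2\ge\dots>0$, and there is $b>1$ such that $a_{\lfloor sk\rfloor}/a_k\to s^{-b}$ as $k\to\infty$ for every $s>0$.

(b) The $\xi_{ik}$ have a common density $p$ with mean zero, variance one and finite cumulant generating function $\Lambda$. With $I(\theta)=\theta\Lambda'(\theta)-\Lambda(\theta)$, there is a constant $v_0$ such that, for all $\theta$,

$$
\Lambda''(\theta)\le v_0,\qquad \theta^2\Lambda''(\theta)\le v_0I(\theta).
$$

(c) The $\zeta_k$ have a common density $q$, and $E\Lambda^*(\zeta_1)^2<\infty$, where $\Lambda^*(x)=\sup_\theta\{\theta x-\Lambda(\theta)\}$.

Condition (b) holds for the normal density. It also holds for any standardized density that is supported on a compact interval and bounded away from zero and infinity there, since then $\Lambda''(\theta)=O(\theta^{-2})$.

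Condition (c) is automatic when $q=p$. Indeed, Chernoff's bound gives $\Lambda^*(\zeta_1)\le-\log\min(U,1-U)$, where $U$ is the probability integral transform of $\zeta_1$. In general, $\Lambda^*(x)\ge x^2/(2v_0)$, so $E\zeta_1^4<\infty$. We write $\tau^2=E\zeta_1^2$.

The donors are almost surely affinely independent, so the FSC weights are unique.

### 2.2 Examples

**Example 1 (Gaussian curves and latent factors).** For identically distributed Gaussian $Z_i$, only condition (a) needs checking, whatever the dependence over time. Independent Brownian motions give $b=2$. Adding finitely many latent factors with independent Gaussian loadings perturbs the covariance by finite rank and leaves $b$ unchanged.

**Example 2 (Bounded curves).** Let $Y_{it}=\sum_j j^{-b/2}\xi_{itj}\varphi_j$, with an orthonormal system $(\varphi_j)$ and independent uniform scores. The autoregressive simulation of Okano and Kurisu (2026) uses a truncated series of this form with $b=2.4$.

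**Example 3 (Distributions).** In Example 2, take $b>4$ and $\varphi_j(x)=\sqrt2\sin(j\pi x)$, and add the function $x\mapsto Cx$ with $C$ large. The curves are then increasing on $[0,1]$, so they are the quantile functions of outcomes in the Wasserstein space.

## 3 Sparsity of the Functional Synthetic Control

### 3.1 Number of Donors and Pre-Treatment Fit

For $\rho>0$ and $x\in\mathbb R$, define

$$
\Gamma_\rho(x)=\max_\theta\{\theta x-\Lambda(\theta)-\rho\theta^2/2\},
$$

and let $\theta_\rho(x)$ be the maximizer. The associated shrinkage function and its derivative are

$$
z_\rho(x)=\Lambda'(\theta_\rho(x))=x-\rho\theta_\rho(x),\qquad z_\rho'(x)=\frac{\Lambda''(\theta_\rho(x))}{\Lambda''(\theta_\rho(x))+\rho}.
$$

Define the finite positive constants

$$
c_1=\frac{b-1}{b}\int_0^\infty E\,\Gamma_{s^b}(\zeta_1)\,ds,\qquad c_2=\int_0^\infty E\,z'_{s^b}(\zeta_1)\,ds.
$$

Finally, put

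$$
\ell=\Big\lceil\frac{\log N}{c_1}\Big\rceil,\qquad \rho_k=\frac{a_\ell}{a_k},\qquad Z^*=\mu+\sum_k\sqrt{a_k}\,z_{\rho_k}(\zeta_k)e_k.
$$

**Theorem 1.** *Under Assumption 1, the following statements hold.*

*(a) The fit and the synthetic outcome satisfy*

$$
F(\hat\gamma^{\rm scm})^2=\Big(\frac2{b-1}+o_P(1)\Big)a_\ell\log N,\qquad\Big\|\sum_{i=2}^N\hat\gamma_i^{\rm scm}Z_i-Z^*\Big\|^2=o_P(a_\ell\log N).
$$

*(b) $S_N/\log N\to c_2/c_1$ in probability.*

*(c) $\|\hat\gamma^{\rm scm}\|_2\to0$ in probability.*

Thus a convex combination of $N$ units can match only about $\log N$ principal components of the treated unit, and the FSC uses a comparable number of donors to do so. The limit in (b) depends only on $b$, $p$ and $q$. In Examples 1–3 it does not depend on the number of pre-treatment periods, the number of factors or the scale of the outcomes.

**Corollary 1.** *Suppose Assumption 1 holds. If $p$ is normal, then*

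$$
\frac{S_N}{\log N}\to\frac{2b}{(b-1)\tau^2}\quad\text{in probability}.
$$

*If $\Lambda''(\theta)<1$ for all $\theta\ne0$, as for uniform scores, then the limit is strictly smaller than this value for every $b$ and $q$.*

With Gaussian donors, a more atypical treated unit therefore has a sparser synthetic control. If all $Y_{it}$ are independent standard Brownian motions on $[0,1]$, then $a_k\sim T_0^2/(\pi k)^2$ and $c_1=\pi/8$. Hence, in probability,

$$
S_N\sim4\log N,\qquad F(\hat\gamma^{\rm scm})^2\sim\frac{T_0^2}{32\log N}.
$$

**Remark 1 (Connection with thresholds for random polytopes).** As $b\to\infty$, dominated convergence gives $c_2/c_1\to1/E\Lambda^*(\zeta_1)$. For uniform $p=q$, the quantity $E\Lambda^*(\zeta_1)$ is the critical value of $(\log N)/d$ at which $N$ random points begin to fill the $d$-dimensional cube (Dyer et al., 1992). That threshold thus appears as a limiting case of our constant.

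### 3.2 Distribution of the Weights

By the Cauchy–Schwarz inequality,

$$
\|\hat\gamma^{\rm scm}\|_2^2\ge1/S_N.\tag{1}
$$

For Gaussian outcomes, we can determine how far the positive weights are from being equal.

**Theorem 2.** *Suppose Assumption 1 holds with $p=q$ standard normal, and let $m=2b\log N/(b-1)$. Then, for every $x\ge0$,*

$$
\frac1mE\,\#\{i:m\hat\gamma_i^{\rm scm}>x\}\to e^{-x},\qquad m\,E\|\hat\gamma^{\rm scm}\|_2^2\to2.
$$

A typical positive weight is thus asymptotically exponential with mean $1/m$. Together, Theorems 1 and 2 evaluate both data-dependent terms of the autoregressive error bound of Okano and Kurisu (2026, Theorem 1).

## 4 Estimation Error and Ridge Augmentation

Let $T=T_0+1$ and $\mathcal M=\mathcal H$, so that no projection onto the outcome space is needed. Consider the autoregressive model for untreated outcomes,

$$
Y_{iT}^N=\sum_{t=1}^{T_0}\beta_tY_{it}+\varepsilon_{iT}.
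$$

The $\beta_t$ are Hilbert–Schmidt operators with $\sum_t\|\beta_t\|_{\rm HS}^2\le B^2$, where $B>0$. The errors are independent of each other and of the $Z_i$, have mean zero, and satisfy $E\|\varepsilon_{iT}\|^2=\sigma^2>0$.

Suppose the weights are computed from pre-treatment data. The conditional mean squared error of $\sum_i\gamma_iY_{iT}$, maximized over the $\beta_t$, is then $\sigma^2+\mathcal E(\gamma)$, where

$$
\mathcal E(\gamma)=B^2F(\gamma)^2+\sigma^2\|\gamma\|_2^2.
$$

We call $\mathcal E$ the excess risk. Its second term is incurred for every value of the $\beta_t$.

For initial weights $\gamma^0\in\Delta^{N-1}$ and $\lambda>0$, define

$$
\gamma(\lambda;\gamma^0)=\operatorname*{arg\,min}_{\gamma:\ \sum_i\gamma_i=1}\big\{F(\gamma)^2+\lambda\|\gamma-\gamma^0\|_2^2\big\}.
$$

The ridge augmented FSC weights are $\hat\gamma^{\rm aug}(\lambda)=\gamma(\lambda;\hat\gamma^{\rm scm})$. These are the weights of Okano and Kurisu (2026, Lemma 1) without truncation of the basis expansion.

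**Theorem 3.** *Under Assumption 1, the following statements hold.*

*(a) $\inf_{\lambda>0}\|\hat\gamma^{\rm aug}(\lambda)\|_2=(1+o_P(1))\|\hat\gamma^{\rm scm}\|_2$.*

*(b) For fixed $\lambda>0$ and $\epsilon>0$,*

$$
\sup_{\gamma^0\in\Delta^{N-1}}\big\{F(\gamma(\lambda;\gamma^0))^2+\|\gamma(\lambda;\gamma^0)-\gamma^0\|_2^2\big\}=O_P(N^{-1+1/b+\epsilon}).
$$

Part (b) says that the augmentation repairs the fit by a correction of negligible norm, which leaves the large initial weights in place. Part (a) says that no other choice of $\lambda$ lowers the norm. This includes any choice made by cross-validation.

**Corollary 2.** *Under Assumption 1,*

$$
\inf_{\lambda>0}\mathcal E(\hat\gamma^{\rm aug}(\lambda))=(1+o_P(1))\,\sigma^2\|\hat\gamma^{\rm scm}\|_2^2\ge(1+o_P(1))\frac{\sigma^2c_1}{c_2\log N}.
$$

*The ratio of this infimum to $\mathcal E(\hat\gamma^{\rm scm})$ tends to one in probability if $b>2$. It tends to zero if $b<2$ and $p=q$ is normal. In contrast, for uniform initial weights $\gamma^0$ and fixed $\lambda$,*

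$$
\mathcal E(\gamma(\lambda;\gamma^0))=O_P(N^{-1+1/b+\epsilon})\quad\text{for every }\epsilon>0.
$$

For Gaussian outcomes, Brownian smoothness is therefore the boundary beyond which augmenting the FSC gives no first-order gain. This holds at every fixed noise level. Augmenting uniform weights amounts to ordinary ridge regression, for which polynomial rates are familiar (Caponnetto and De Vito, 2007). The new point is that starting from the FSC weights destroys these rates.

**Remark 2 (Penalized convex weights).** One may instead keep the simplex constraint and add a penalty on the norm of the weights, as in Arkhangelsky et al. (2021). Let $\hat\gamma^{\rm pen}$ minimize $F(\gamma)^2+\lambda\|\gamma\|_2^2$ over $\Delta^{N-1}$, with $\lambda$ fixed. Comparison with the weights in (B.3) below shows that the minimum is $(1+o_P(1))F(\hat\gamma^{\rm scm})^2$. Since $F(\hat\gamma^{\rm pen})\ge F(\hat\gamma^{\rm scm})$, it follows that

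$$
\mathcal E(\hat\gamma^{\rm pen})=(1+o_P(1))B^2F(\hat\gamma^{\rm scm})^2.
$$

For $b>2$, these weights have a better rate than the augmented FSC and involve no extrapolation.

**Remark 3 (Perfect fit).** Under Assumption 1, $Z_1$ almost surely lies outside the affine hull of the donors, so the augmented fit stays positive as $\lambda\to0$. Lemma 2(a) of Okano and Kurisu (2026) would give the limit zero. The inverse formula in its proof omits the null space of the design matrix, and we do not use that lemma.

## 5 Concluding Remarks

We have shown that the FSC uses a logarithmic number of donors even though it matches infinitely many predictors, and we have identified the constant. This sparsity makes the estimator easy to interpret. It also imposes a variance of order at least $1/\log N$, which ridge augmentation does not remove.

Our results are first-order limits in $\log N$ and should not be read as numerical predictions for twenty donors. Second-order corrections and dependent non-Gaussian scores remain open. We also do not know whether the exponential law of Theorem 2, with $m=(c_2/c_1)\log N$, holds throughout Assumption 1.

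## References

Abadie, A. (2021). Using synthetic controls: Feasibility, data requirements, and methodological aspects. *J. Econ. Lit.* 59.

Abadie, A., Diamond, A., and Hainmueller, J. (2010). Synthetic control methods for comparative case studies. *J. Amer. Statist. Assoc.* 105.

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *J. Amer. Statist. Assoc.* 116.

Arkhangelsky, D., Athey, S., Hirshberg, D. A., Imbens, G. W., and Wager, S. (2021). Synthetic difference-in-differences. *Amer. Econ. Rev.* 111.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.* 49.

Ben-Michael, E., Feller, A., and Rothstein, J. (2021). The augmented synthetic control method. *J. Amer. Statist. Assoc.* 116.

Bingham, N. H., Goldie, C. M., and Teugels, J. L. (1987). *Regular Variation*. Cambridge University Press.

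Bousquet, O., Hanneke, S., Moran, S., and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. *Proc. COLT*.

Caponnetto, A. and De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* 7.

Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.* 28.

Davydov, Y. (2011). On convex hull of Gaussian samples. *Lith. Math. J.* 51.

Dyer, M. E., Füredi, Z., and McDiarmid, C. (1992). Volumes spanned by random points in the hypercube. *Random Structures Algorithms* 3.

Efron, B. (1965). The convex hull of a random set of points. *Biometrika* 52.

Ferman, B. (2021). On the properties of the synthetic control estimator with many periods and many controls. *J. Amer. Statist. Assoc.* 116.

Goodman, V. (1988). Characteristics of normal samples. *Ann. Probab.* 16.

Gunsilius, F. F. (2023). Distributional synthetic controls. *Econometrica* 91.

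Kabluchko, Z. and Zaporozhets, D. (2020). Absorption probabilities for Gaussian polytopes and regular spherical simplices. *Adv. Appl. Probab.* 52.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators. *Bernoulli* 23.

Kurisu, D., Zhou, Y., Otsu, T., and Müller, H.-G. (2025). Geodesic synthetic control methods for random objects and functional data. arXiv:2505.00331.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

Okano, R. and Kurisu, D. (2026). Functional synthetic control methods for metric space-valued outcomes. arXiv:2601.07539.

Pouliot, G. A. and Xie, Z. (2022). Degrees of freedom and information criteria for the synthetic control method. arXiv:2207.02943.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18.

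## Appendix A Auxiliary Results

Throughout the Appendix, $n=N-1$, $L=\log N$ and $\kappa=a_\ell$, and $N$ is large. Since weights sum to one, we take $\mu=0$ and work in the closed span of the $e_k$. We write $\Sigma=\sum_ka_ke_k\otimes e_k$ and denote Euclidean and $\ell^2$ norms by $|\cdot|$. Positive constants $c,C$ do not depend on $N$. A donor is *active* if its FSC weight is positive.

The convergence in Assumption 1(a) is uniform on compact subsets of $(0,\infty)$, and (Bingham et al., 1987, Chapter 1)

$$
\sum_{k>K}a_k\sim\frac{Ka_K}{b-1},\qquad a_K=K^{-b+o(1)}.\tag{A.1}
$$

Let $x_k$ be independent centered variables with $Ee^{\theta x_k}\le e^{v_0\theta^2/2}$, as is the case for the donors' scores. We use three concentration bounds.

First, if $w_k\in[0,1]$ and $\sum_kw_k\le CD$, then for a suitable $C'$,

$$
P\Big(\sum_kw_kx_k^2>C'D\Big)\le e^{-D}.\tag{A.2}
$$

This follows from Markov's inequality and $Ee^{cw_kx_k^2}\le(Ee^{cx_k^2})^{w_k}$.

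Second, let $x=(x_k)_{k\le K}$, let $H$ be a matrix of operator norm at most one, and let $\delta\in(0,1)$. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) gives

$$
P(|x'Hx-Ex'Hx|>\delta K)\le2e^{-c\delta^2K}.\tag{A.3}
$$

Third, let $\hat\Omega$ be the empirical second moment operator of $n$ independent copies of $\sum_k\sqrt{w_k}\,\xi_{2k}e_k$, where the $w_k$ are as in (A.2) and $1\le D\le n$. Then (Koltchinskii and Lounici, 2017, Theorem 9)

$$
P\big(\|\hat\Omega-E\hat\Omega\|_{\rm op}>C'\sqrt{D/n}\big)\le e^{-D}.\tag{A.4}
$$

The first lemma is a form of the classical weak continuity of Jacobian determinants.

**Lemma A.1.** *For every $C_0,\eta>0$ there is $C$ such that every $C_0$-Lipschitz map $g:\mathbb R^2\to\mathbb R^2$ satisfies*

$$
|E\det Dg(\zeta_1,\zeta_2)|\le\eta+C\,E\min\{1,|g(\zeta_1,\zeta_2)|\}.
$$

*Proof.* Otherwise there are $C_0$-Lipschitz maps $g^{(j)}$ such that $g^{(j)}(\zeta_1,\zeta_2)\to0$ in probability and $|E\det Dg^{(j)}|>\eta$. A subsequence converges locally uniformly to a Lipschitz map $g$, and the derivatives converge weak-* in $L^\infty$. For smooth compactly supported $\phi$,

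$$
\int\phi\det Dg=\int g_1(\partial_2\phi\,\partial_1g_2-\partial_1\phi\,\partial_2g_2),
$$

and likewise for $g^{(j)}$. Hence the uniformly bounded determinants also converge weak-*. The map $g$ vanishes almost everywhere on $\{q\otimes q>0\}$, and so does $Dg$. Testing against $q\otimes q$ gives $E\det Dg^{(j)}\to0$, a contradiction. ∎

**Lemma A.2.** *For every $\epsilon\in(0,1)$ there is an integer $A$ with the following property. For large $N$ and every integer $M\in[L,n]$, with probability at least $1-2e^{-M}$, the orthogonal projector $J^\circ$ onto the linear span of any $M$ donors satisfies*

$$
\sum_{k>AM}\langle e_k,J^\circ e_k\rangle\le\epsilon M.
$$

*Proof.* Put $\delta=\epsilon/34$ and $K=A_1M$, where $A_1\ge2/\delta$ is an integer. Fix $M$ donors, and let $x_1,\dots,x_M\in\mathbb R^K$ be their first $K$ scores. Call $j$ *bad* if $|x_j|^2>(1+\delta)K$, or if the squared distance from $x_j$ to the span of $x_1,\dots,x_{j-1}$ is less than $(1-\delta)K$.

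Given the preceding vectors, this squared distance has mean at least $(1-\delta/2)K$. By (A.3), $j$ is bad with conditional probability at most $4e^{-c\delta^2K}$. There are at most $e^{M^2}$ sets of $M$ donors. Hence, for large $A_1$, the probability that some set has more than $\delta M$ bad indices is at most

$$
e^{M^2}2^M(4e^{-c\delta^2K})^{\delta M}\le e^{-M}.
$$

Outside this event, consider the $M'$ good vectors of any set. Let $y_j$ be the eigenvalues of their Gram matrix divided by $K$. The trace and the Gram–Schmidt formula for the determinant give $\sum_jy_j\le(1+\delta)M'$ and $\prod_jy_j\ge(1-\delta)^{M'}$. Hence

$$
\sum_j(y_j-1-\log y_j)\le3\delta M.
$$

Every term is nonnegative, and a term exceeds $3/16$ if $y_j<1/2$. So at most $16\delta M$ of the $y_j$ are below $1/2$. The Gram matrix of the $M$ donors dominates $a_K$ times that of the $x_j$. By interlacing, it has at most $17\delta M=\epsilon M/2$ eigenvalues below $Ka_K/2$.

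Next, let $A\ge2$. By (A.1) and (A.2), with probability at least $1-e^{-M}$ every donor satisfies

$$
\sum_{k>AM}a_k\xi_{ik}^2\le CAMa_{AM},
$$

where $C$ does not depend on $A$. Write $J^\circ$ as the sum of the rank-one projectors onto the left singular vectors of the matrix of donors. Treating small and large singular values separately gives

$$
\sum_{k>AM}\langle e_k,J^\circ e_k\rangle\le\frac{\epsilon M}2+2CM\frac{AMa_{AM}}{Ka_K}.
$$

The last fraction tends to $(A/A_1)^{1-b}$ as $M\to\infty$. Taking $A$ large completes the proof. ∎

## Appendix B Proofs

### B.1 Proofs for Section 3

We write $\hat\gamma=\hat\gamma^{\rm scm}$ and $\hat Z=\sum_i\hat\gamma_iZ_i$. The definitions give

$$
I(\theta_\rho(x))+\tfrac12\rho\theta_\rho(x)^2=\Gamma_\rho(x)\le\min\Big\{\Lambda^*(x),\frac{x^2}{2\rho}\Big\}.
$$

Also $z'_\rho\le\min(1,v_0/\rho)$. Thus each of the functions $G_\rho=I(\theta_\rho)$, $\rho\theta_\rho^2$ and $z'_\rho$ satisfies

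$$
0\le G_\rho(x)\le C\{1+\Lambda^*(x)\}\min(1,1/\rho).\tag{B.1}
$$

**Lemma B.1.** *For each of these functions, each $r>0$ and $0\le s_0<s_1\le\infty$,*

$$
\frac1\ell\sum_{s_0\ell<k\le s_1\ell}G_{r\rho_k}(\zeta_k)\to\int_{s_0}^{s_1}E\,G_{rs^b}(\zeta_1)\,ds\quad\text{in probability}.
$$

*Proof.* By (A.1) and (B.1), the variance of the left side is $O(1/\ell)$. The indices outside $(\epsilon\ell,A\ell]$ contribute $O(\epsilon+A^{1-b})$ to its mean. Inside this range, $\rho_k/(k/\ell)^b\to1$ uniformly. Since $EG_\rho(\zeta_1)$ is continuous in $\rho$, the remaining mean converges as a Riemann sum. ∎

**Proof of Theorem 1(a).** Put $\theta_k=\theta_{\rho_k}(\zeta_k)$ and $z_k=z_{\rho_k}(\zeta_k)$, and let

$$
u^*=Z_1-Z^*=\sum_k\sqrt{a_k}\,\rho_k\theta_ke_k.
$$

Since $\partial_\rho\Gamma_\rho=-\theta_\rho^2/2$, integration by parts gives $\int_0^\infty\Gamma_{s^b}\,ds=(b/2)\int_0^\infty s^b\theta_{s^b}^2\,ds$. Therefore

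$$
\int_0^\infty E\,I(\theta_{s^b}(\zeta_1))\,ds=c_1,\qquad\int_0^\infty s^bE\,\theta_{s^b}(\zeta_1)^2\,ds=\frac{2c_1}{b-1}.
$$

By Lemma B.1,

$$
\sum_kI(\theta_k)=(1+o_P(1))L,\qquad\|u^*\|^2=\kappa\sum_k\rho_k\theta_k^2=\Big(\frac2{b-1}+o_P(1)\Big)\kappa L.\tag{B.2}
$$

We first construct convex weights with nearly this fit. Fix $r>1$ and put $\tilde\theta_k=\theta_{r\rho_k}(\zeta_k)$. Lemma B.1 gives $\sum_kI(\tilde\theta_k)=(r^{-1/b}+o_P(1))L$. Hence, for some $\eta>0$, this sum is at most $(1-3\eta)L$ with probability tending to one. Condition on such a $Z_1$, and define

$$
\tilde R_i=\sum_k\{\tilde\theta_k\xi_{ik}-\Lambda(\tilde\theta_k)\}.
$$

Almost surely $\sum_k\tilde\theta_k^2<\infty$, so $e^{\tilde R_i}$ is the density of a product law $\tilde Q$ with respect to the law of donor $i$. Under $\tilde Q$, the scores have variances at most $v_0$, and the donor has mean

$$
\tilde Z=\sum_k\sqrt{a_k}\,z_{r\rho_k}(\zeta_k)e_k.
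$$

Since $|\tilde\theta_k|\le|\theta_k|$, we have $\|Z_1-\tilde Z\|\le r\|u^*\|$.

Assumption 1(b) states that $\theta I'(\theta)\le v_0I(\theta)$. Hence, for $\delta>0$,

$$
\Lambda((1+\delta)\theta)-(1+\delta)\Lambda(\theta)=(1+\delta)\int_1^{1+\delta}\frac{I(s\theta)}{s^2}\,ds\le\delta(1+\delta)^{v_0}I(\theta).
$$

Summing the left side over $\theta=\tilde\theta_k$ gives $\log E_{\tilde Q}e^{\delta\tilde R_i}$. Choose $\delta$ with $(1+\delta)^{v_0}(1-3\eta)\le1-2\eta$. Markov's inequality then yields $\tilde Q(\tilde R_i>(1-\eta)L)\le N^{-\delta\eta}$.

Let $w_i=e^{\tilde R_i}1\{\tilde R_i\le(1-\eta)L\}$. Then $Ew_i\to1$ and $Ew_i^2\le N^{1-\eta}$, so $n^{-1}\sum_iw_i\to1$ in probability. Bounding the squared bias by Cauchy–Schwarz under $\tilde Q$, and the variance by the second moment, gives

$$
E\Big\|\frac1n\sum_iw_i(Z_i-\tilde Z)\Big\|^2\le\Big(N^{-\delta\eta}+\frac{N^{1-\eta}}n\Big)v_0\sum_ka_k.
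$$

This is negligible relative to $\kappa L=L^{1-b+o(1)}$. Thus the convex weights $\tilde\gamma_i=w_i/\sum_jw_j$ satisfy

$$
F(\tilde\gamma)\le(r+o_P(1))\|u^*\|,\qquad|\tilde\gamma|^2\le\max_i\tilde\gamma_i=O_P(N^{-\eta}).\tag{B.3}
$$

Since $r>1$ is arbitrary, $F(\hat\gamma)^2\le\|u^*\|^2+o_P(\kappa L)$.

For the reverse inequality, define $R_i$ and $Q$ as above with $r=1$. Then

$$
\langle u^*,Z_i-Z^*\rangle=\kappa\Big(R_i-\sum_kI(\theta_k)\Big),\qquad\max_iR_i\le L+O_P(1),\tag{B.4}
$$

where the second bound follows from $Ee^{R_i}=1$. Averaging with the weights $\hat\gamma$ and using (B.2), we obtain

$$
\begin{aligned}
F(\hat\gamma)^2&=\|u^*\|^2-2\langle u^*,\hat Z-Z^*\rangle+\|\hat Z-Z^*\|^2\\
&\ge\|u^*\|^2+\|\hat Z-Z^*\|^2-o_P(\kappa L).
\end{aligned}
$$

The two bounds on $F(\hat\gamma)^2$ prove both assertions. ∎

**Proof of Theorem 1(b).** We proceed in four steps.

*Step 1: the count is a trace.* For a nonempty set $\mathcal S$ of donors, let $\Pi_{\mathcal S}$ be the projection onto their affine hull. For $i\notin\mathcal S$, the function

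$$
y\mapsto\langle y-\Pi_{\mathcal S}y,\ Z_i-\Pi_{\mathcal S}y\rangle
$$

is affine, and it is nonconstant by affine independence. Every nonzero linear functional of $Z_1$ has a density. Hence, almost surely, none of these finitely many functions vanishes at $Z_1$.

The optimality inequalities for inactive donors are therefore strict, and the active set is constant near $Z_1$. The derivative of the map $Z_1\mapsto\hat Z$ is the orthogonal projector $J$ onto the span of the differences of active donors. With $J_{kl}=\langle e_k,Je_l\rangle$,

$$
S_N-1=\sum_kJ_{kk},\qquad0\le J_{kk}\le1,\qquad\sum_lJ_{kl}^2\le1.
$$

The scores $f_k=\sum_i\hat\gamma_i\xi_{ik}$ of $\hat Z$ satisfy $\partial f_k/\partial\zeta_l=J_{kl}\sqrt{a_l/a_k}$.

*Step 2: coordinates of order $\ell$.* Fix $0<\epsilon<A<\infty$, and let $\mathcal W=\{k:\epsilon\ell<k\le A\ell\}$. Put

$$
g_k=f_k-z_k,\qquad d_k=J_{kk}-z'_{\rho_k}(\zeta_k).
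$$

On $\mathcal W$, the $a_k$ are comparable to $\kappa$. Part (a) therefore gives

$$
\sum_{k\in\mathcal W}g_k^2=o_P(\ell),\qquad\text{and hence}\qquad\sum_{k\in\mathcal W}E\min(1,|g_k|)=o(\ell).\tag{B.5}
$$

Take distinct $k,l\in\mathcal W$, and condition on everything except $(\zeta_k,\zeta_l)$. Projection onto a convex set is 1-Lipschitz. Thus the map $(\zeta_k,\zeta_l)\mapsto(g_k,g_l)$ has a Lipschitz constant that is bounded uniformly in $N,k,l$ and the conditioning variables. Its Jacobian determinant is $d_kd_l-J_{kl}^2$. By Lemma A.1 and (B.5),

$$
\sum_{k\ne l\in\mathcal W}|E(d_kd_l-J_{kl}^2)|=o(\ell^2).
$$

Since $|d_k|\le1$ and $\sum_lJ_{kl}^2\le1$, it follows that

$$
E\Big(\sum_{k\in\mathcal W}d_k\Big)^2\le2|\mathcal W|+o(\ell^2).
$$

Together with Lemma B.1, this proves

$$
\frac1\ell\sum_{k\in\mathcal W}J_{kk}\to\int_\epsilon^AE\,z'_{s^b}(\zeta_1)\,ds\quad\text{in probability}.\tag{B.6}
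$$

*Step 3: $S_N=O_P(L)$.* Let $U_K=\sum_{k\le K}J_{kk}$, and let $A_0$ be the constant of Lemma A.2 for $\epsilon=1/4$. Suppose $S_N\ge M$, and choose $M$ active donors. The projector onto the span of their differences has rank $M-1$ and is dominated by both $J$ and $J^\circ$. On the event of Lemma A.2, we thus have $U_{A_0M}\ge M-1-M/4\ge M/2$. Hence, for integers $M\ge L$,

$$
P(S_N\ge M)\le2e^{-M}+P(U_{A_0M}\ge M/2).\tag{B.7}
$$

Let $\bar\zeta_k=\zeta_k-E\zeta_k$ and $H(x)=E[\bar\zeta_11\{\zeta_1>x\}]\ge0$. By Fubini's theorem, $E\bar\zeta_1f(\zeta_1)=\int f'H$ for Lipschitz $f$. Since $H(\zeta_1)>0$ almost surely,

$$
\pi_h=P\{H(\zeta_1)<hq(\zeta_1)\}\to0\quad\text{as }h\downarrow0.
$$

As a function of $\zeta_k$, the score $f_k$ is nondecreasing and 1-Lipschitz. Therefore $EJ_{kk}\le\pi_h+h^{-1}E\bar\zeta_kf_k$. Moreover, the sub-Gaussian maximal inequality gives

$$
E\sum_{k\le K}\bar\zeta_kf_k\le E\max_i\sum_{k\le K}\bar\zeta_k\xi_{ik}\le\tau\sqrt{2v_0KL}.
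$$

By Markov's inequality, the last probability in (B.7) is at most $2A_0\pi_h+Ch^{-1}\sqrt{L/M}$. Choosing first $h$ small and then $M/L$ large proves the claim.

*Step 4: conclusion.* Fix $\epsilon>0$. By Step 3, there is $C_1$ such that $S_N\le\lceil C_1L\rceil$ with probability at least $1-\epsilon$ for large $N$. Apply Lemma A.2 with $M=\lceil C_1L\rceil$ and a sufficiently small tolerance. For all sufficiently large $A$, it gives

$$
\sum_{k>A\ell}J_{kk}\le\epsilon\ell
$$

with probability at least $1-\epsilon-o(1)$. The coordinates $k\le\epsilon\ell$ contribute at most $\epsilon\ell$ to the trace. Combine these bounds with (B.6), and let $A\to\infty$ and then $\epsilon\to0$. This gives $S_N/\ell\to c_2$ in probability. ∎

**Proof of Theorem 1(c).** Let $x_i=(\xi_{ik}-z_k)_{\ell<k\le2\ell}$. Under $Q$, its coordinates are independent, centered and sub-Gaussian with variance proxy $v_0$. Since $\rho_k\ge1$ in this range, their variances satisfy $\Lambda''(\theta_k)\ge z'_{\rho_k}(\zeta_k)$. By Lemma B.1, the variances sum to at least $2c_3L$ with probability tending to one, for some $c_3>0$.

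Fix $\epsilon>0$. By (A.3), there is $\delta>0$ such that, for such $Z_1$ and $i\ne j$,

$$
Q(|x_i|^2<c_3L)\le N^{-3\delta},\qquad(Q\otimes Q)(|\langle x_i,x_j\rangle|>\epsilon L)\le N^{-3\delta}.
$$

Call donor $i$ *eligible* if $R_i\ge(1-\delta)L$. On this event, its original law is at most $N^{-1+\delta}Q$. A union bound shows that, with probability tending to one, every eligible donor has $|x_i|^2\ge c_3L$ and every pair of distinct eligible donors has $|\langle x_i,x_j\rangle|\le\epsilon L$.

Part (a), (B.2) and (B.4) give $\sum_i\hat\gamma_iR_i=L+o_P(L)$. Since $\max_iR_i\le L+O_P(1)$, the ineligible donors have total weight $o_P(1)$. Also $\max_i|x_i|=O_P(\sqrt L)$, by (A.2) and $|z_k|\le|\zeta_k|$. Hence (B.5) implies

$$
o_P(L)=\Big|\sum_{i\text{ eligible}}\hat\gamma_ix_i\Big|^2\ge c_3L\sum_{i\text{ eligible}}\hat\gamma_i^2-\epsilon L.
$$

Thus $|\hat\gamma|^2\le\epsilon/c_3+o_P(1)$, and $\epsilon$ is arbitrary. ∎

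**Proof of Corollary 1.** For normal $p$, we have $\Gamma_\rho(x)=x^2/\{2(1+\rho)\}$ and $z'_\rho=1/(1+\rho)$. Hence $c_1=(b-1)\tau^2c_2/(2b)$.

If $\Lambda''<1$ away from zero, then $\Gamma_\rho(x)\ge x^2/\{2(1+\rho)\}$, and $z'_\rho(x)<1/(1+\rho)$ for $x\ne0$. This makes $c_2/c_1$ strictly smaller. For uniform scores, $\Lambda''(\theta)=3(y^{-2}-\sinh^{-2}y)<1$, where $y=\sqrt3\,\theta\ne0$. ∎

For Theorem 2, we need two tail bounds. Let $V$ be the conditional probability, given the data, that a further independent donor $Z$ satisfies $\langle Z_1-\hat Z,Z-\hat Z\rangle>0$.

**Lemma B.2.** *Let $p$ be standard normal, and let $q$ be the $N(0,\tau^2)$ density. Uniformly in $\tau\in[1,3]$ and integers $M\ge CL$,*

$$
P(S_N\ge M)+P(nV>8M)\le Ce^{-cM}.
$$

*Proof.* Let $K=A_0M$, and condition on everything except $x=(\zeta_k)_{k\le K}$. Write $f=(f_k)_{k\le K}$, and let $h\in(0,1)$. The Lipschitz map $x\mapsto x+hf(x)$ is injective, because projection onto a convex set is monotone. The matrix $Df$ is similar to $(J_{kl})_{k,l\le K}$, whose eigenvalues lie in $[0,1]$. So the Jacobian determinant of the map is at least $(1+h)^{U_K}$. Changing variables in the normal density gives

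$$
E\Big[(1+h)^{U_K}\exp\Big\{-\frac{h\langle x,f\rangle+h^2|f|^2/2}{\tau^2}\Big\}\Big]\le1.
$$

The vector $f$ is a convex combination of the donors' score vectors. By (A.3), $\langle x,f\rangle\le hK$ and $|f|^2\le2K$ outside an event of probability $CNe^{-ch^2K}$. Therefore

$$
P(U_K\ge M/2)\le CNe^{-ch^2K}+(1+h)^{-M/2}e^{2h^2K}.
$$

For small fixed $h$ and large $M/L$, this is at most $Ce^{-cM}$. Now (B.7) gives the first bound.

The second bound uses the block argument of Bousquet et al. (2020). We may assume $8M<n$. Split the donors into $2M$ blocks, each of size at least $n/(4M)$. If $S_N\le M$, some $M$ blocks contain all active donors and hence give the same projection $\hat Z$. None of the at least $n/4$ remaining donors satisfies the inequality that defines $V$. A union bound over the choice of blocks yields

$$
P(S_N\le M,\ nV>8M)\le4^M(1-8M/n)^{n/4}\le e^{-M/2}.\qquad∎
$$

**Proof of Theorem 2.** We first note that Theorem 1(a) and (b) remain valid, with the constants for $\tau=1$, when $p$ is normal and $q$ is $N(0,\tau_N^2)$ with $1\le\tau_N\to1$. Indeed, Lemma B.1 holds by the same domination, Lemma A.1 applies after rescaling the arguments, and Step 3 follows from Lemma B.2.

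Fix $t\in[0,1/2]$, and put $y=(Z_1-tZ_N)/(1-t)$. Let $\hat y$ be the projection of $y$ onto the convex hull of $Z_2,\dots,Z_{N-1}$, and let $u=y-\hat y$. The minimum of $F^2/2$ over convex weights with $\gamma_N=t$ is $(1-t)^2\|u\|^2/2$. As a function of $t$, it is convex, with derivative $-(1-t)\langle u,Z_N-\hat y\rangle$. By uniqueness of the weights,

$$
\hat\gamma_N>t\iff\langle u,Z_N-\hat y\rangle>0.\tag{B.8}
$$

Let $\omega=\sqrt{1+t^2}$, $W=(Z_1-tZ_N)/\omega$ and $W'=(tZ_1+Z_N)/\omega$. Then $W$ and $W'$ are independent $N(0,\Sigma)$ elements, and

$$
y=\frac{\omega W}{1-t},\qquad Z_N=\frac{W'-tW}\omega.
$$

In particular, $y$ is a treated unit with $\tau=\omega/(1-t)\in[1,3]$. Put

$$
\varsigma^2=\langle u,\Sigma u\rangle,\qquad\alpha=\frac{\langle u,\hat y\rangle}\varsigma,\qquad\alpha'=\frac{\langle u,W\rangle}\varsigma=\frac{1-t}\omega\Big(\alpha+\frac{\|u\|^2}\varsigma\Big).
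$$

Let $\bar\Phi$ be the standard normal survival function. Integrating (B.8) over $W'$ gives

$$
P(\hat\gamma_N>t)=E\,\bar\Phi(\omega\alpha+t\alpha').\tag{B.9}
$$

For the problem with target $y$ and $N-2$ donors, $V=\bar\Phi(\alpha)$.

Now fix $x\ge0$ and take $t=x/m$. Let $\theta=(\theta_k)$, $Z^*$ and $u^*$ refer to the problem with target $y$. In the Gaussian case, $z_k=\theta_k$ and $|\theta|^2=(2+o_P(1))L$. Put $\vartheta_k=\sqrt{a_k}\langle u,e_k\rangle/\kappa$, so that $\varsigma=\kappa|\vartheta|$. Theorem 1(a) and Lemma B.1 give, for some $c_4>0$,

$$
\sum_{k>\ell}(\vartheta_k-\theta_k)^2\le\frac{\|u-u^*\|^2}\kappa=o_P(L),\qquad\sum_{k>\ell}\theta_k^2=(c_4+o_P(1))L.\tag{B.10}
$$

They also give $\langle u,\hat y\rangle=\langle u,Z^*\rangle+o_P(\kappa L)=\kappa\langle\vartheta,\theta\rangle+o_P(\kappa L)$. Hence

$$
\alpha=\langle\vartheta/|\vartheta|,\theta\rangle+o_P(\sqrt L).
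$$

On the other hand, $V=O_P(L/N)$ by Lemma B.2, which forces $\alpha\ge(1-o_P(1))\sqrt{2L}$. It follows that $\alpha/\sqrt{2L}\to1$ and $\vartheta/|\vartheta|-\theta/|\theta|\to0$ in probability. Comparing the coordinates $k>\ell$ by means of (B.10) then gives $|\vartheta|/|\theta|\to1$.

Since $\|u\|^2=(2/(b-1)+o_P(1))\kappa L$, we conclude that $\alpha\alpha'/m\to1$. As $\omega-1=O(L^{-2})$,

$$
\frac{\bar\Phi(\omega\alpha+t\alpha')}{\bar\Phi(\alpha)}\to e^{-x}\quad\text{in probability}.\tag{B.11}
$$

We next obtain bounds that are uniform in $t\in[0,1/2]$. If $\alpha<\sqrt L$, then $V>N^{-2/3}$. By Lemma B.2, this event has probability at most $C\exp(-cN^{1/3})$. If $\alpha\ge\sqrt L$, then $\alpha'\ge\alpha/3$, and

$$
\bar\Phi(\omega\alpha+t\alpha')\le Ve^{-tL/3}.\tag{B.12}
$$

As in the identity of Efron (1965), exchangeability and (B.8) at zero show that $nEV$ is the expected number of active donors for the target $y$ and $n$ donors independent of it. For $t=x/m$, Theorem 1(b) and Lemma B.2 therefore give $nEV/m\to1$. Lemma B.2 also shows that $nV/m$ is uniformly integrable. Combining (B.9), (B.11) and (B.12), we obtain

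$$
G_N(x):=\frac nmP(\hat\gamma_N>x/m)\to e^{-x}.
$$

This is the first assertion.

The uniform bounds give $G_N(x)\le Ce^{-cx}$ for $x\le m/2$. Since $G_N$ is nonincreasing and vanishes beyond $m$, this holds for all $x$ with a smaller $c$. By dominated convergence,

$$
mE|\hat\gamma|^2=\int_0^\infty2xG_N(x)\,dx\to2.\qquad∎
$$

### B.2 Proofs for Section 4

Let $\bar Z$ be the mean of the donors, and define the operator $X$ by $(Xw)_i=\langle Z_i-\bar Z,w\rangle$. For $\gamma^0\in\Delta^{N-1}$, write

$$
u^0=Z_1-\sum_i\gamma_i^0Z_i,\qquad\gamma=\gamma(\lambda;\gamma^0),\qquad v=\gamma-\gamma^0.
$$

Solving the ridge problem gives

$$
v=X(X^*X+\lambda)^{-1}u^0,\qquad F(\gamma)^2+\lambda|v|^2=\lambda\langle u^0,(X^*X+\lambda)^{-1}u^0\rangle.\tag{B.13}
$$

The entries of this $v$ sum to zero, as required.

**Lemma B.3.** *There are constants $c_0,c,C>0$ with the following property. Let $D$ be an integer with $L^2\le D\le c_0n$. With probability at least $1-C/D$, the following statements hold for all $\gamma^0\in\Delta^{N-1}$.*

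*(a) For all $\lambda\ge na_D$,*

$$
\frac{F(\gamma)^2}\lambda+|v|^2\le\frac{CD}n,\qquad|\langle\gamma^0,v\rangle|\le\frac{CD}n|\gamma^0|+C\Big(\frac Ln\Big)^{1/4}.
$$

*(b) For all $\lambda\le na_D$, we have $|\gamma|^2\ge cD/n$.*

*Proof.* Put $V_i=(\Sigma+a_D)^{-1/2}Z_i$ and $w_k=a_k/(a_k+a_D)$. By (A.1), $\sum_kw_k\le CD$. Let $\bar V$ and $\hat\Omega$ be the empirical mean and second moment of $V_2,\dots,V_N$. With probability at least $1-C/D$,

$$
\max_{i\ge1}\|V_i\|^2\le CD,\qquad\max_{2\le i<j}|\langle V_i,V_j\rangle|\le C\sqrt{DL},
$$

$$
\|\bar V\|^2\le CD/n,\qquad\|\hat\Omega-E\hat\Omega\|_{\rm op}\le C\sqrt{D/n}.
$$

The first bound follows from (A.2) for the donors and from Chebyshev's inequality for $i=1$. The second follows from the sub-Gaussian tail of $\langle V_i,V_j\rangle$ given $V_j$, whose variance proxy is at most $v_0\|V_j\|^2$. The third is (A.2) applied to $\sqrt n\,\bar V$, and the fourth is (A.4).

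We have

$$
(\Sigma+a_D)^{-1/2}(X^*X/n+a_D)(\Sigma+a_D)^{-1/2}={\rm Id}+(\hat\Omega-E\hat\Omega)-\bar V\otimes\bar V.
$$

For small $c_0$, this operator is at least ${\rm Id}/2$, and $\|\hat\Omega\|_{\rm op}\le2$. Thus

$$
(X^*X+\lambda)^{-1}\preceq\frac2n(\Sigma+a_D)^{-1}\qquad\text{for }\lambda\ge na_D.\tag{B.14}
$$

By convexity, $\|(\Sigma+a_D)^{-1/2}u^0\|^2\le CD$. The first bound in (a) now follows from (B.13).

Next, $X^*\gamma^0=\sum_i(\gamma_i^0-1/n)Z_i$. The coefficient vector has Euclidean norm at most $|\gamma^0|$ and $\ell^1$ norm at most two. Hence

$$
\|(\Sigma+a_D)^{-1/2}X^*\gamma^0\|^2\le CD|\gamma^0|^2+C\sqrt{DL}.
$$

Since $\langle\gamma^0,v\rangle=\langle X^*\gamma^0,(X^*X+\lambda)^{-1}u^0\rangle$, the Cauchy–Schwarz inequality and (B.14) give the second bound in (a).

For (b), the right side of the second identity in (B.13) is nondecreasing in $\lambda$. So $F(\gamma)^2\le CDa_D$ for all $\lambda\le na_D$. Let $K=\lfloor\epsilon D\rfloor$, let $\zeta^{(K)}=(\zeta_k)_{k\le K}$, and let $\Xi$ be the $n\times K$ matrix of donor scores. Since $Da_D/(Ka_K)\to\epsilon^{b-1}$, a small fixed $\epsilon$ gives

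$$
|\zeta^{(K)}-\Xi'\gamma|^2\le F(\gamma)^2/a_K\le\tau^2K/16.
$$

By Chebyshev's inequality, $|\zeta^{(K)}|^2\ge\tau^2K/4$ with probability at least $1-C/D$. On this event, $|\Xi'\gamma|\ge\tau\sqrt K/4$. Finally, $w_k\ge1/2$ for $k\le K$, so $\|\Xi\|_{\rm op}^2\le2n\|\hat\Omega\|_{\rm op}\le4n$. Therefore $|\gamma|^2\ge\tau^2K/(64n)$. ∎

**Proof of Theorem 3.** For (b), let $D$ be the smallest integer with $na_D\le\lambda$. By (A.1), $D=N^{1/b+o(1)}$, and Lemma B.3(a) gives the claim.

For (a), note that with probability tending to one, Lemma B.3 holds simultaneously for all powers of two $D$ in $[n/L,c_0n]$. Put $g=|\hat\gamma^{\rm scm}|$. By Theorem 1 and (1), $g\to0$ in probability, and $g\ge cL^{-1/2}$ with probability tending to one. We may therefore choose one of these values of $D$ with $g^{3/2}\le D/n\le2g^{3/2}$. Lemma B.3 then gives

$$
|\hat\gamma^{\rm aug}(\lambda)|^2\ge
\begin{cases}
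g^2-Cg^{5/2}-C(L/n)^{1/4},&\lambda\ge na_D,\\
cg^{3/2},&\lambda\le na_D.
\end{cases}
$$

Both bounds are at least $(1-o_P(1))g^2$. The reverse inequality follows by letting $\lambda\to\infty$. ∎

**Proof of Corollary 2.** Theorem 3(a) bounds the infimum from below by $(1+o_P(1))\sigma^2|\hat\gamma^{\rm scm}|^2$. By (1) and Theorem 1(b),

$$
|\hat\gamma^{\rm scm}|^2\ge(1+o_P(1))\frac{c_1}{c_2L}.
$$

The terms in Theorem 3(b) are thus negligible, and any fixed $\lambda$ attains the lower bound.

By Theorem 1(a) and (A.1), $F(\hat\gamma^{\rm scm})^2=L^{1-b+o_P(1)}$. If $b>2$, this is negligible relative to $|\hat\gamma^{\rm scm}|^2$. If $b<2$ and $p=q$ is normal, it dominates $|\hat\gamma^{\rm scm}|^2$, which is $O_P(1/L)$ by Theorem 2.

The last assertion follows from Theorem 3(b), because uniform weights have squared norm $1/n$. ∎
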